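# CM-UCB: The Price of an Unknown Covariance in High-Dimensional Estimation and Multi-Arm Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a high-dimensional bandit, each arm is valued by a nonlinear function of its mean reward vector, and the covariance of the rewards is unknown. This paper determines the worst-case price of that ignorance. In every dimension, $n\ge2$ Gaussian samples with unknown covariance $\Sigma\preceq I$ are worth $n/2$ samples with covariance $I$: every estimator for the second model has a counterpart for the first with the same bias and no larger variance. For every $n$, the value $n/2$ cannot be increased. When the noise is an unknown linear mixture of $d$ independent sub-Gaussian factors, the number of samples needed to match $t$ Gaussian ones is of order $t+\log d/\log(e+t^{-1}\log d)$. Both estimators evaluate an entire function at a complex-weighted mean, and neither estimates the covariance. As a consequence, for every norm, the minimax regret of $N$ agents on $K$ arms over $T$ rounds is of order $r\sqrt{KNT}$, where $r$ is the minimax error of estimating that norm from one standard Gaussian observation.

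**Keywords:** High-Dimensional, Unknown Covariance, Functional Estimation, Multi-Agent, Multi-Arm Bandit Problem

## 1. Introduction

Vector rewards arise whenever one action is scored on many criteria at once. Hua [1] studies cooperating agents who seek the arm whose mean vector has the largest norm, and learns each unknown covariance through a Normal-Inverse-Wishart posterior. Two questions lie behind that proposal. How much is lost by not knowing the noise? And how must the regret depend on the dimension $d$?

A general covariance matrix cannot be learned from far fewer than $d$ samples. It cannot simply be ignored either, because optimal estimators of nonlinear quantities subtract a bias that depends on it. Nevertheless, the loss need not grow with $d$. The contributions are as follows.

1. For Gaussian rewards, an unknown covariance costs at most half of the samples, for every function of the mean, every parameter set and every dimension (Theorem 1). One half is the exact worst-case price at every sample size (Theorem 3).
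2. For linear mixtures of independent sub-Gaussian factors, with the mixing matrix and the factor laws all unknown, the price is a constant factor plus a logarithmic number of samples (Theorem 2). This is also sharp (Theorem 4).
3. The resulting algorithm, Complex-Mean UCB (CM-UCB), attains the minimax regret for every norm, up to absolute constants (Theorem 5).

## 2. Related works

Thompson Sampling with an unknown scalar variance is analyzed in [2]. Cooperative bandits with vector rewards and Lipschitz scalarizations are studied in [3], with an emphasis on corruption. The index used below follows MOSS [4], as analyzed in [5], together with the median device of [6].

For known Gaussian noise, optimal rates for estimating norms were found one family at a time, through polynomial approximation and moment matching [7, 8]. For the squared Euclidean norm, an unknown covariance is removed by the statistics of [9, 10], which also use the linear factor model. General noise is treated by Taylor expansions in [11, 12]. These cover smooth functionals, with remainders that are small when the sample size exceeds the effective dimension, and certain additive nonsmooth ones. Gaussian-type bounds for uniform mean estimation are proved in [13]. Under differential privacy, an unknown covariance can cost a power of $d$ [14].

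Several ingredients below are classical. Adding imaginary noise to estimate an entire function of a normal mean without bias is due to Stefanski [15], and [16] treats an unknown variance. Lemmas 1 and 2 are standard facts about the Segal–Bargmann transform [17]. The weights of Lemma 3 come from the zeros of the truncated exponential series [18], and weights with prescribed power sums are used in approximation theory [19]. The passage from $\chi^2$ to relative entropy follows [20]. What is new here is the comparison of risks for arbitrary functionals, its sharp constant, its extension beyond Gaussian noise, and the regret characterization.

## 3. Problem formulation

Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for an arbitrary norm on $\mathbb R^d$, and $z\cdot w=\sum_j z_jw_j$ for complex vectors. The letter $G$ denotes a standard normal vector, and $c,C$ denote positive absolute constants. A bound on the noise scale is known and normalized to one. The rewards satisfy one of two assumptions.

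**Assumption 1 (class $\mathcal G$).** *The reward is $\mathcal N(\mu,\Sigma)$, where $\mu$ and $\Sigma\preceq I$ are unknown.*

**Assumption 2 (class $\mathcal L_m$).** *The reward is $\mu+A\eta$, where $A$ is a real $d\times m$ matrix with $AA^\top\preceq I$. The coordinates of $\eta$ are independent and satisfy $\mathbb Ee^{s\eta_l}\le e^{s^2/2}$ for all real $s$. The mean, the matrix and the laws of the $\eta_l$ are unknown.*

**Definition 1.** *The reference observation of precision $t>0$ is $Y_t=\mu+G/\sqrt t$.*

For integer $t$, it is equivalent to $t$ samples from $\mathcal N(\mu,I)$.

**Definition 2.** *For $\Theta\subseteq\mathbb R^d$ and $f:\Theta\to\mathbb R^k$, let*
$$M_t(f)=\inf_\varphi\sup_{\mu\in\Theta}\mathbb E|\varphi(Y_t)-f(\mu)|^2 .$$
*Let $M_n(f;\mathcal C)$ be the corresponding minimax risk from $n$ independent samples, with the supremum over all laws in the class $\mathcal C$ whose mean lies in $\Theta$.*

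**Definition 3.** *The complexity $r$ of the norm is given by $r^2=M_1(\|\cdot\|)$, with $\Theta=\mathbb R^d$.*

The plug-in estimator shows that $r<\infty$, and restricting $\mu$ to a ray shows that $r>0$. By scaling, $M_t(\|\cdot\|)=r^2/t$.

**Definition 4.** *In each of $T$ rounds, each of $N$ agents pulls one of $K\ge2$ arms and receives an independent reward. Rewards are shared after the round, and each arm has its own noise law. With $\Delta_a=\max_b\|\mu_b\|-\|\mu_a\|$ and $T_a$ the total number of pulls of arm $a$, the regret is*
$$\mathcal R=\sum_a\Delta_a\,\mathbb ET_a .$$

Throughout, $H=NT/K\ge1$.

## 4. Methodology

### 4.1. Reward approximation

#### 4.1.1. Overview

Let $\varphi$ be any real-valued estimator for the reference observation. Its expectation, as a function of the mean, extends to complex arguments:
$$F(z)=\Big(\frac t{2\pi}\Big)^{d/2}\int\varphi(y)\,e^{-t(y-z)\cdot(y-z)/2}\,dy,\qquad z\in\mathbb C^d. \tag{1}$$
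The new estimator is $\operatorname{Re}F(Z)$, where $Z$ is an average of the samples with complex weights. The weights are chosen so that the cumulants of the noise cancel, whatever their values are.

#### 4.1.2. Basis

For a multi-index $\alpha$, let $e_\alpha(h)=(\sqrt t\,h)^\alpha/\sqrt{\alpha!}$. For a polynomial $Q=\sum c_\alpha e_\alpha$, let $[Q]^2=\sum|c_\alpha|^2$.

Let $\zeta^{(d)}=(G+iG')/\sqrt{2t}$, where $G,G'$ are independent standard normal vectors in $\mathbb R^d$. Polar coordinates show that the variables $e_\alpha(\zeta^{(d)})$ are orthonormal. Hence
$$\mathbb EQ(\zeta^{(d)})=Q(0),\qquad \mathbb E|Q(\zeta^{(d)})|^2=[Q]^2. \tag{2}$$

**Lemma 1.** *Fix $\mu$ and suppose $\mathbb E\varphi(Y_t)^2<\infty$. Then, for every $h\in\mathbb C^d$,*
$$F(\mu+h)=\sum_\alpha c_\alpha e_\alpha(h),\qquad c_0=\mathbb E\varphi(Y_t),\qquad \sum_\alpha c_\alpha^2=\mathbb E\varphi(Y_t)^2 .$$

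*Proof.* Substituting $y=\mu+g/\sqrt t$ in (1) gives
$$F(\mu+h)=\mathbb E\big[\varphi(Y_t)\,e^{\sqrt t\,h\cdot G-t\,h\cdot h/2}\big].$$
The exponential equals $\sum_\alpha e_\alpha(h)\,\mathrm{He}_\alpha(G)/\sqrt{\alpha!}$, where the normalized Hermite polynomials form an orthonormal basis. This series converges in $L^2$, because $\sum_\alpha|e_\alpha(h)|^2=e^{t|h|^2}$. Take $c_\alpha$ to be the Hermite coefficients of $\varphi(\mu+G/\sqrt t)$ and apply Parseval's identity. □

Below, $Q_J=\sum_{|\alpha|\le J}c_\alpha e_\alpha$ denotes the partial sum of this series.

**Lemma 2.** *If $A$ is a real $d\times m$ matrix with $AA^\top\preceq I$, then $[Q\circ A]\le[Q]$ for every polynomial $Q$ on $\mathbb C^d$.*

*Proof.* Let $A'=(I-AA^\top)^{1/2}$, and take $\zeta^{(m)}$ and $\zeta^{(d)}$ independent. Then $A\zeta^{(m)}+A'\zeta^{(d)}$ has the law of $\zeta^{(d)}$. By the first identity in (2),
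$$Q(A\zeta^{(m)})=\mathbb E\big[Q(A\zeta^{(m)}+A'\zeta^{(d)})\mid\zeta^{(m)}\big].$$
Jensen's inequality and the second identity finish the proof. □

**Lemma 3.** *Define $w_1,\dots,w_n\in\mathbb C$ by $\prod_{j=1}^n(1+w_jz)=\sum_{k=0}^nz^k/k!$. Then*
$$\sum_jw_j=1,\qquad \sum_jw_j^k=0\quad(2\le k\le n),\qquad |w_j|\le 4/n .$$

*Proof.* Near zero, the logarithm of the right side is $z+O(z^{n+1})$. The logarithm of the left side is $\sum_{k\ge1}(-1)^{k-1}k^{-1}z^k\sum_jw_j^k$. This gives the power sums. For $|z|\le n/4$,
$$\Big|\sum_{k>n}\frac{z^k}{k!}\Big|\le\frac43\Big(\frac e4\Big)^{n+1}<e^{-n/4}\le|e^z|.$$
So none of the zeros $-1/w_j$ lies in this disc. □

#### 4.1.3. Main part

**Theorem 1.** *Let $X_1,\dots,X_n$ be independent samples from a law in $\mathcal G$, with $n\ge2$, and let $t=n/2$. Put*
$$Z=\bar X+i\,\frac{X_1-X_2}{\sqrt{2n}},\qquad \psi=\operatorname{Re}F(Z).$$
*Whenever $\mathbb E\varphi(Y_t)^2<\infty$,*
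$$\mathbb E\psi=\mathbb E\varphi(Y_t),\qquad \operatorname{Var}\psi\le\tfrac12\operatorname{Var}\varphi(Y_t). \tag{3}$$
*Consequently, for every $d$, $\Theta$ and $f$,*
$$M_n(f)\le M_n(f;\mathcal G)\le M_{n/2}(f). \tag{4}$$

*Proof.* The real and imaginary parts of $Z-\mu$ are independent, and each is $\mathcal N(0,\Sigma/n)$. Thus $Z-\mu$ has the law of $\Sigma^{1/2}\zeta^{(d)}$. By (2) and Lemma 2, every polynomial satisfies
$$\mathbb EQ(Z-\mu)=Q(0),\qquad \mathbb E|Q(Z-\mu)|^2\le[Q]^2 .$$
The sequence $Q_J(Z-\mu)$ is therefore Cauchy in $L^2$. By Lemma 1, its limit is $F(Z)$.

Put $W=F(Z)-c_0$. Apply the display to $Q_J-c_0$, apply its first identity also to $(Q_J-c_0)^2$, and let $J\to\infty$. This gives
$$\mathbb EW=0,\qquad \mathbb EW^2=0,\qquad \mathbb E|W|^2\le\operatorname{Var}\varphi(Y_t).$$
Since $2(\operatorname{Re}W)^2=|W|^2+\operatorname{Re}W^2$, (3) follows.

Applying (3) to each coordinate of an estimator gives the upper bound in (4). The lower bound holds because $\Sigma=I$ is allowed, and $\bar X$ is then sufficient. □

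**Corollary 1.** *Let $n\ge2$ and $t=n/2$.*

*(a) Suppose a rule based on $Y_t$ chooses among finitely many disjoint hypotheses on $\mu$ with error probability at most $\delta$. Then a rule based on $n$ samples has error probability at most $4\delta$ throughout $\mathcal G$.*

*(b) Take any two priors on $(\mu,\Sigma)$ with $\Sigma\preceq I$. Let $P_X,P'_X$ be the resulting laws of the $n$ samples, and $P_Y,P'_Y$ those of $Y_t$. Then*
$$\chi^2(P_X\|P'_X)\ge\chi^2(P_Y\|P'_Y),\qquad \mathrm{KL}(P_X\|P'_X)\ge\mathrm{KL}(P_Y\|P'_Y).$$

*Proof.* (a) Encode each answer as a standard basis vector. The given rule has squared risk at most $2\delta$, and so does its counterpart $\psi$. The largest coordinate of $\psi$ can be wrong only if its squared error is at least $1/2$.

(b) We have $\chi^2(P\|P')=\sup_\varphi\{2\mathbb E_P\varphi-\mathbb E_{P'}\varphi^2-1\}$. The supremum is the same over bounded functions and over functions square-integrable under both laws. By (3), replacing a bounded $\varphi$ by $\psi$ does not decrease the expression. The second claim follows from the identity
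$$\mathrm{KL}(P\|P')=\int_0^1\chi^2\big(P\,\|\,(1-s)P+sP'\big)\,\frac{ds}s. \qquad □$$

For non-Gaussian noise, the higher cumulants must cancel as well.

**Theorem 2.** *Let $X_1,\dots,X_n$ be independent samples from a law in $\mathcal L_m$, with $n\ge96t$. Put $Z=\sum_jw_jX_j$, with the weights of Lemma 3, and $\psi=\operatorname{Re}F(Z)$. If $\mathbb E\varphi(Y_t)^2<\infty$, then for every real $a$,*
$$\mathbb E(\psi-a)^2\le\exp\!\Big(2m\,(32t/n)^{n/2}\Big)\;\mathbb E(\varphi(Y_t)-a)^2. \tag{5}$$
*In particular, $M_n(f;\mathcal L_m)$ is at most the same factor times $M_t(f)$, for every $\Theta$ and $f$.*

*Proof.* Subtracting $a$ from $\varphi$ subtracts it from $F$, so assume $a=0$. Put $q=32t/n\le1/3$. Write $X_j=\mu+A\eta_j$. Then $Z-\mu=A\xi$, where the coordinates $\xi_l=\sum_jw_j\eta_{jl}$ are independent.

*Moments of one coordinate.* Let $\kappa_k$ be the cumulants of the $l$-th factor, so that $\kappa_1=0$. Near zero, Lemma 3 gives
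$$\log\mathbb Ee^{z\xi_l}=\sum_{k\ge2}\frac{\kappa_kz^k}{k!}\sum_jw_j^k=O(z^{n+1}).$$
Hence $\mathbb Ee_k(\xi_l)=0$ for $1\le k\le n$.

The real and imaginary parts of $\xi_l$ are sub-Gaussian, with variance proxies summing to $\sum_j|w_j|^2\le16/n$. A variable with proxy $v$ has $2k$-th moment at most $2\,k!\,(2v)^k$, by integration of its tail. Minkowski's inequality in $L^k$ then gives $\mathbb E|\xi_l|^{2k}\le2\,k!\,(32/n)^k$. Equivalently,
$$\mathbb E|e_k(\xi_l)|^2\le2q^k .$$

*Polynomials in one variable.* For $Q=\sum_kb_ke_k$, write
$$Q(\xi_l)=\Big\{b_0+\sum_{k\ge1}b_k\big(e_k(\xi_l)-\mathbb Ee_k(\xi_l)\big)\Big\}+\sum_{k>n}b_k\,\mathbb Ee_k(\xi_l).$$
Note that $\sum_{k\ge1}2q^k\le1$. Inside the braces, the constant is orthogonal to the sum, so Cauchy–Schwarz bounds the squared $L^2$ norm by $|b_0|^2+\sum_{k\ge1}|b_k|^2=[Q]^2$. The last term has modulus at most $[Q]\,(\sum_{k>n}2q^k)^{1/2}\le[Q]\,q^{n/2}$. By (2),
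$$\mathbb E|Q(\xi_l)|^2\le(1+q^{n/2})^2\,\mathbb E|Q(\zeta^{(1)})|^2. \tag{6}$$

*All coordinates.* Let $Q$ be a polynomial on $\mathbb C^m$. Replace $\xi_1,\dots,\xi_m$ one at a time by independent copies of $\zeta^{(1)}$, applying (6) conditionally on the other coordinates. This gives
$$\mathbb E|Q(\xi)|^2\le(1+q^{n/2})^{2m}\,[Q]^2 .$$
Take $Q=Q_J\circ A$. Lemmas 1 and 2 give $[Q]^2\le\mathbb E\varphi(Y_t)^2$, and $Q_J(A\xi)\to F(Z)$ pointwise. Fatou's lemma proves (5). □

### 4.2. Agent strategy

#### 4.2.1. Overview

The agents move together and sample one arm in stages of geometrically growing batch size. Each stage produces a fresh score for that arm. A median converts the risk bounds above into tail bounds.

#### 4.2.2. Main part

Choose an estimator $\varphi_1$ of $\|\mu\|$ from $Y_1$ with risk at most $2r^2$. Then $\varphi_t(y)=\varphi_1(\sqrt t\,y)/\sqrt t$ has risk at most $2r^2/t$. Let $\psi_n$ be its counterpart from $n$ samples, with the following choices.

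| Class | Construction | $n_0$: least multiple of $N$ that is at least | $\rho$ |
|---|---|---|---|
| $\mathcal G$ | Theorem 1, $t=n/2$ | $2$ | $2r$ |
| $\mathcal L_m$ | Theorem 2, $t=n/96$ | $2+2\log m$ | $20r$ |

In the second row, the factor in (5) is at most $e^{2/3}<2$ for $n\ge n_0$. In both rows, therefore,
$$\mathbb E(\psi_n-\|\mu\|)^2\le\rho^2/n\qquad(n\ge n_0). \tag{7}$$

For $\ell\ge0$, put $n_\ell=2^\ell n_0$ and $\beta_\ell=4\rho/\sqrt{n_\ell}$. Let $k_\ell$ be the least odd integer that is at least $3+\log_2^+(H/n_\ell)$. The score $S_{a,\ell}$ is the median of $\psi_{n_\ell}$ over $k_\ell$ independent batches from arm $a$.

**Lemma 4.** *For $x\ge\beta_\ell$,*
$$\mathbb P\big(\big|S_{a,\ell}-\|\mu_a\|\big|\ge x\big)\le\min(1,n_\ell/H)\,(\beta_\ell/x)^3 .$$

*Proof.* By (7), one batch errs by at least $x$ with probability at most $(\beta_\ell/4x)^2$. The median does so only if at least half of the batches do. This has probability at most $2^{k_\ell}(\beta_\ell/4x)^{k_\ell}=2^{-k_\ell}(\beta_\ell/x)^{k_\ell}$. Now use the definition of $k_\ell$. □

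### 4.3. Algorithm

#### 4.3.1. Overview

CM-UCB sends all agents to the arm with the highest optimistic score. It stores no covariance estimate. Its regret is analyzed in the Appendix.

#### 4.3.2. Main part

**Algorithm 1 (CM-UCB).** To *run stage $\ell$ of arm $a$*, all agents pull $a$ for $k_\ell n_\ell/N$ rounds. The index of $a$ is then set to $B_{a,\ell}=S_{a,\ell}+\beta_\ell$.

1. Run stage $0$ of every arm.
2. Select an arm with the largest current index and run its next stage.
3. Repeat step 2.

The procedure stops at round $T$, even if a stage is unfinished.

## 5. Examples

### 5.1. Overview

This section tests the method on the $\ell_p$ norms with $p$ even. They give explicit values of $r$, and they show that Theorems 1 and 2 are sharp.

### 5.2. Preparation

Let $\hat S=t^{-p/2}\sum_j\mathrm{He}_p(\sqrt t\,Y_{t,j})$. The identity $\mathrm{He}_p(x+g)=\sum_k\binom pkx^{p-k}\mathrm{He}_k(g)$ gives
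$$\mathbb E\hat S=\|\mu\|_p^p,\qquad \operatorname{Var}\hat S=\sum_{k=1}^p\binom pk^2k!\,t^{-k}\sum_{j=1}^d\mu_j^{2(p-k)}. \tag{8}$$

This recovers the familiar rate $r\asymp_p d^{1/(2p)}$; compare [7]. At $t=1$, we have $\operatorname{Var}\hat S\le C_p(d+\|\mu\|_p^{2p-2})$. With $E=|\hat S-\|\mu\|_p^p|$, the error of $\hat S_+^{1/p}$ is at most $\min(E^{1/p},E/\|\mu\|_p^{p-1})$. Use the first term when $\|\mu\|_p\le d^{1/(2p)}$ and the second otherwise.

For the lower bound, compare $\mu=0$ with independent Bernoulli$(1/(2\sqrt d))$ coordinates. The laws of $Y_1$ are within total variation $1/2$. For large $d$, the second prior gives $\|\mu\|_p^p\ge\sqrt d/4$ with probability close to one.

Two further facts will be used. First, put $s=d^{-1/2}\|\mu\|_p^p$. For $2\le b\le2p-2$,
$$\sum_j|\mu_j|^b\le d^{(1-b/p)_+}(s\sqrt d)^{b/p}\le d^{1-1/p}(1+s)^2 .$$
So (8) yields
$$\operatorname{Var}(\hat S/\sqrt d)\le p!\,t^{-p}+C_{p,t}\,d^{-1/p}(1+s)^2. \tag{9}$$
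Second, an estimator of a $\{0,1\}$-valued function with risk $M$ gives, by rounding, a test whose two worst-case error probabilities sum to at most $8M$.

### 5.3. Result

Theorem 1 uses only one of the $n-1$ residual vectors. In the worst case, the others do not increase the precision that can be matched.

**Theorem 3.** *Let $n\ge2$, $t>n/2$ and $0<\varepsilon<1$. There are an even $p$, a dimension $d$ and numbers $a<b$ such that the problem of testing $\|\mu\|_p\le a$ against $\|\mu\|_p\ge b$ has both of the following properties.*

*(i) Some test based on $Y_t$ has both error probabilities at most $\varepsilon$.*

*(ii) For every test based on $n$ samples from $\mathcal G$, the two worst-case error probabilities sum to at least $1-\varepsilon$. This holds even if $\Sigma$ is known to be diagonal with $(1-\varepsilon)I\preceq\Sigma\preceq I$.*

*Hence, for $t>n/2$, the ratio $M_n(f;\mathcal G)/M_t(f)$ is unbounded over $d$, $\Theta$ and $f$.*

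*Proof.* *Step 1: one coordinate.* Let $P_{\theta,v}$ be the law of $x\in\mathbb R^n$ with independent $\mathcal N(\theta,v)$ entries. Write $\mathbb E_0$ for expectation under $P_{0,1}$. For a unit vector $u$ orthogonal to $(1,\dots,1)$, put
$$z_u=\bar x+i\,(u\cdot x)/\sqrt n .$$
Let $U$ be the average of $z_u^p$ over uniform $u$. It is real, by the symmetry $u\mapsto-u$, and it depends only on $(\sum x_j,\sum x_j^2)$. The real and imaginary parts of $z_u-\theta$ are independent $\mathcal N(0,v/n)$, so $\mathbb E_{\theta,v}U=\theta^p$.

Moreover, $\mathbb E_0z_u^2=0$ and $\mathbb E_0z_u\overline{z_{u'}}=(1+u\cdot u')/n$. Isserlis' formula gives
$$V:=\mathbb E_0U^2=p!\,n^{-p}\;\mathbb E(1+u\cdot u')^p,$$
where $u,u'$ are independent and uniform. The nonnegative variable $1+u\cdot u'$ has essential supremum $2$, and $2t/n>1$. We can therefore fix an even $p$ with
$$V\ge256\,\varepsilon^{-3}\,p!\,t^{-p}. \tag{10}$$

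*Step 2: two priors.* Let $\Omega=(-1,1)\times(1-\varepsilon,1)$. For $(\theta,v)\in\Omega$, the likelihood ratio $L_{\theta,v}=dP_{\theta,v}/dP_{0,1}$ lies in $L^2(P_{0,1})$.

In an exponential family whose natural parameters fill an open set, the natural statistic is complete [21, Theorem 4.3.1]. Thus no nonzero $L^2$ function of $(\sum x_j,\sum x_j^2)$ is orthogonal to all the $L_{\theta,v}$. It follows that the functions $L_{\theta,v}-1$ span a dense subspace of the centered $L^2$ functions of this statistic.

Since $U$ is such a function, some finite linear combination $h\ne0$ satisfies
$$\mathbb E_0[Uh]\ge\sqrt{V/2}\;\|h\|_{L^2}.$$
After a positive rescaling, $h=\int L\,d\nu_1-\int L\,d\nu_0$, where $\nu_0,\nu_1$ are finitely supported probability measures on $\Omega\cup\{(0,1)\}$. With $m_i=\int\theta^p\,d\nu_i$, unbiasedness gives $m_1-m_0=\mathbb E_0[Uh]$.

*Step 3: proof of (ii).* Let $\lambda=\varepsilon/(2\|h\|_{L^2})$ and $\gamma=\lambda/\sqrt d$, with $d$ large enough that $\gamma\le1/2$. Under prior $i$, draw the $d$ pairs $(\mu_j,\Sigma_{jj})$ independently from
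$$(1-\gamma)\,\delta_{(0,1)}+\gamma\,\nu_i .$$
In one coordinate, the $\chi^2$ divergence between the two laws of the data is at most $2\gamma^2\|h\|_{L^2}^2=\varepsilon^2/(2d)$. The total relative entropy is thus at most $\varepsilon^2/2$. By Pinsker's inequality, the total variation distance is at most $\varepsilon/2$.

Under prior $i$, the quantity $s=d^{-1/2}\|\mu\|_p^p$ has mean $\lambda m_i$ and variance at most $\gamma$. Put $\tau=\lambda(m_1-m_0)/4$, so that $\tau^2\ge\varepsilon^2V/128$. Take the hypotheses to be
$$s\le\lambda m_0+\tau\qquad\text{and}\qquad s\ge\lambda m_1-\tau .$$
As $d\to\infty$, each prior satisfies its hypothesis with probability tending to one. This proves (ii).

*Step 4: proof of (i).* Compare $\hat S/\sqrt d$ with $s_0=\lambda(m_0+m_1)/2$. Under either hypothesis, $|s-s_0|\ge\tau$. By (9) and Chebyshev's inequality, the error probability is at most
$$\frac{p!\,t^{-p}}{\tau^2}+C_{p,t}\,d^{-1/p}\sup_{s\ge0,\ |s-s_0|\ge\tau}\frac{(1+s)^2}{(s-s_0)^2}.$$
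The first term is at most $\varepsilon/2$ by (10), and the second tends to zero. This proves (i).

Finally, let $\Theta$ be the union of the two hypotheses, and let $f$ indicate the second. Then $M_t(f)\le\varepsilon$, while $M_n(f;\mathcal G)\ge(1-\varepsilon)/8$. □

**Theorem 4.** *For $t\ge1$ and $d\ge2$, let $n^*(t,d)$ be the least $n$ such that $M_n(f;\mathcal L_d)\le2M_t(f)$ for all $\Theta\subseteq\mathbb R^d$ and all $f$. Up to absolute constants,*
$$n^*(t,d)\asymp t+\frac{\log d}{\log(e+t^{-1}\log d)} .$$

*Proof.* Put $L=\log d$ and $x=L/t$. Suppose $n\ge C(t+L/\log(e+x))$ with $C$ large. Then $n\ge96t$ and $n/(32t)\ge\sqrt{e+x}$. Hence $(n/2)\log(n/32t)\ge L+2$, and the factor in (5) is below $2$. This is the upper bound.

For the lower bound, let $n=n^*(t,d)$. Estimating the first coordinate under standard Gaussian noise shows that $n\ge t/2$.

Let $p$ be the even member of $\{n+1,n+2\}$, and let $j$ be uniform on $\{1,\dots,p\}$. Let $\pi_1$ be the law of $\cos(2j\pi/p)$, and $\pi_0$ the law of $\cos((2j+1)\pi/p)$. Expanding powers of the cosine into exponentials shows that their moments agree below order $p$. It also shows that their $p$-th moments satisfy $m_1-m_0=4\cdot2^{-p}$.

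Draw the coordinates of $\mu$ independently from $\pi_i$. Let the reward have independent $\{-1,1\}$-valued coordinates with mean $\mu$. By Hoeffding's lemma, this law lies in $\mathcal L_d$. The likelihood of $n$ samples has degree at most $n$ in each coordinate of $\mu$. The two priors therefore give the data exactly the same law.

Suppose that $d\ge20(4+4p/t)^p$. Within $[-1,1]^d$, consider the hypotheses
$$\|\mu\|_p^p/d\le m_0+2^{-p}\qquad\text{and}\qquad\|\mu\|_p^p/d\ge m_1-2^{-p},$$
and let $f$ indicate the second on their union. Each prior violates its hypothesis with probability at most $4^p/d\le1/20$. Hence $M_n(f;\mathcal L_d)\ge9/80$.

On the cube, (8) gives $\operatorname{Var}\hat S\le d(1+p/t)^p$. Thresholding $\hat S/d$ at the midpoint then gives $M_t(f)\le1/20$. This contradicts the definition of $n^*$.

We conclude that $L<\log20+p\log(4+4p/t)$. So either $p\ge L$ or $L\le5p\log(e+x)$. Since $p\le3n$, the lower bound follows. □

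## 6. Results and discussion

### 6.1. Statement

By Theorem 5 in the Appendix, the dimension enters the leading regret only through $r$. This holds whether the covariance is known or not.

| Norm | Minimax regret divided by $\sqrt{KNT}$ |
|---|---|
| any norm | $\asymp r$ |
| $\ell_p$, $p$ even | $\asymp_p d^{1/(2p)}$ |
| $\ell_1$ | $\asymp d/\sqrt{\log d}$ |

The last row uses the theorem of [8] that the minimax squared error for $d^{-1}\|\mu\|_1$ from $Y_1$, over $\mathbb R^d$, has order $1/\log d$.

### 6.2. Comparison

The regret bound stated in [1] has the form $d\log T\sum_a\Delta_a^{-1}$. Theorem 5 proves a logarithmic bound with $r^2$ in place of $d$, which is $\sqrt d$ for the Euclidean norm. Here a pull is charged its loss in norm, whereas the algorithm in [1] records distances between mean vectors.

The Gaussian model in [1] is motivated by an entrywise domination of sub-Gaussian moments by Gaussian ones. That domination fails in general. For a random sign $\epsilon$, the vector $(\epsilon,\epsilon)/\sqrt2$ is sub-Gaussian with proxy $I$, yet its mixed second moment is $1/2$. Theorem 2 supplies a valid comparison, at the level of risks and within the factor model. No result of [1] is used in the proofs.

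Unlike the expansions of [11, 12], Theorems 1 and 2 require neither smoothness nor additivity of the functional, and they remain informative for $n\ll d$. For $F(z)=z\cdot z$ and $n=2$, Theorem 1 gives $\psi=X_1\cdot X_2$, the kernel behind the tests of [9, 10]. It thus extends that covariance-free statistic from the squared norm to every estimator.

## 7. Conclusion

### 7.1. Main part

For estimation and testing of a Gaussian mean, the worst-case price of an unknown covariance is exactly half of the samples. Unknown independent sub-Gaussian factors cost a constant factor and a sharp logarithmic term. These comparisons give the minimax regret of high-dimensional bandits for every norm, without learning the covariance.

### 7.2. Future work

Three questions are not settled here.

1. Theorem 2 uses independent factors. It is open whether a polylogarithmic overhead suffices for all sub-Gaussian vectors.
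2. Theorem 3 gives no bound on its dimension. The exact price when $d$ is polynomial in $n$ may be smaller than the worst-case price.
3. For a general norm, no efficient way to compute $\varphi_1$ or $F$ is claimed.

## Appendix

### A. Overview

Generate the samples of all stages in advance, so that every index $B_{a,\ell}$ is defined. Let $*$ be an optimal arm, and put
$$D=\sup_\ell\big(\|\mu_*\|-B_{*,\ell}\big)_+ .$$
Lemma 5 controls $D$, and Lemma 6 controls the arms whose gap is at least $2D$. Lemma 7 supplies the hard instances. Summing geometric series gives, for every $y>0$,
$$\sum_\ell n_\ell\min\{1,(y/n_\ell)^{3/2}\}\le6y,\qquad \sum_\ell n_\ell\log_2^+(y/n_\ell)\le Cy. \tag{11}$$

### B. Lemma

**Lemma 5.** *For $x>0$, $\ \mathbb E[D\,\mathbf 1\{D>x\}]\le192\rho^2/(Hx)$.*

*Proof.* If $D>x$, some score $S_{*,\ell}$ errs by more than $\beta_\ell+x$. Lemma 4 and (11), with $y=16\rho^2/x^2$, give
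$$\mathbb P(D>x)\le H^{-1}\sum_\ell n_\ell\min\{1,(\beta_\ell/x)^3\}\le\frac{96\rho^2}{Hx^2}.$$
Integrate this tail. □

**Lemma 6.** *If $\Delta_a>0$, then*
$$\mathbb E\big[T_a\mathbf 1\{\Delta_a\ge2D\}\big]\le k_0n_0+\frac{C\rho^2}{\Delta_a^2}\log\Big(e+\frac{H\Delta_a^2}{\rho^2}\Big).$$

*Proof.* On the stated event, stage $\ell+1$ of arm $a$ can start only if
$$B_{a,\ell}\ge\|\mu_*\|-D\ge\|\mu_a\|+\Delta_a/2 .$$
When $\beta_\ell\le\Delta_a/4$, this forces the score to err by at least $\Delta_a/4$. Put $y=256\rho^2/\Delta_a^2$. By Lemma 4, the probability is at most $\min\{1,(y/n_\ell)^{3/2}\}$ in all cases.

Stage $\ell+1$ uses at most $2k_\ell n_\ell$ pulls, and $k_\ell\le5+\log_2^+(H/y)+\log_2^+(y/n_\ell)$. Sum over $\ell$ using (11), and add stage $0$. □

**Lemma 7.** *Let $J=4\cdot10^9$. There are a number $u$ and finitely supported priors $\pi^-,\pi^+$, carried respectively by*
$$\Theta_u^-=\{u-80r\le\|\mu\|\le u\},\qquad \Theta_u^+=\{u+r/4\le\|\mu\|\le u+80r\},$$
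*under which the laws of $Y_{1/J}$ are within total variation $1/8$.*

*Proof.* We use Le Cam's minimax theorem for tests [22]. For two dominated families, it states that
$$\sup_{0\le\chi\le1}\big(\inf_{+}\mathbb E\chi-\sup_{-}\mathbb E\chi\big)$$
equals the infimum of the total variation distance between their finite mixtures.

Suppose the lemma fails. Then for every $u\in(r/4)\mathbb Z$, some test on $Y_{1/J}$ has expectations on $\Theta_u^-$ and $\Theta_u^+$ separated by $1/10$. Average it over $J$ independent observations and threshold at the midpoint. By Chebyshev's inequality, the new test errs with probability at most $100/J$. If one set is empty, a constant test suffices.

We now build an estimator that is too accurate. Let $\hat u$ be the median of $\varphi_1$ over three further independent observations of precision one. Then
$$\mathbb P\big(|\hat u-\|\mu\||>xr\big)\le12/x^4. \tag{12}$$
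Run the tests at the 320 grid points in $[\hat u-40r,\hat u+40r)$. Take the smallest of these points, add $r/4$ for each test that answers "$+$", and clip the result to $[\hat u-40r,\hat u+40r]$. There are three cases.

- The interval contains $\|\mu\|$, and every test with $\mu\in\Theta_u^-\cup\Theta_u^+$ is correct. At most one test is unconstrained, and the error is at most $r/4$.
- The interval contains $\|\mu\|$, but some such test is wrong. This contributes at most $(80r)^2\cdot320\cdot100/J\le r^2/16$ to the risk.
- The interval misses $\|\mu\|$. The error is then at most $2|\hat u-\|\mu\||$. By (12), this contributes at most $96r^2/40^2<r^2/16$.

The risk is therefore at most $3r^2/16$ for every $\mu$. But the observations have total precision $4$, and their precision-weighted mean is sufficient. The minimax risk is thus $r^2/4$, a contradiction. □

### C. Regret analysis

**Theorem 5.** *Fix any norm on $\mathbb R^d$.*

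*(a) If all arms satisfy Assumption 1, or all satisfy Assumption 2, then CM-UCB has*
$$\mathcal R\le Cr\sqrt{KNT}+k_0n_0\sum_a\Delta_a .$$
*With $\Delta_{\min}$ the smallest positive gap, it also has*
$$\mathcal R\le Cr^2\Big(\frac K{\Delta_{\min}}+\sum_{a:\Delta_a>0}\frac{\log(e+H\Delta_a^2/r^2)}{\Delta_a}\Big)+k_0n_0\sum_a\Delta_a .$$

*(b) For every policy, there is an instance with rewards $\mathcal N(\mu_a,I)$ and all gaps at most $r/\sqrt H$ on which $\mathcal R\ge cr\sqrt{KNT}$.*

*Proof.* (a) Fix $x>0$ and split the arms into three groups.

- Arms with $\Delta_a<x$ contribute at most $NTx$. They contribute nothing if $x=\Delta_{\min}$.
- Arms with $x\le\Delta_a<2D$ contribute at most $2NT\,\mathbb E[D\mathbf 1\{D>x/2\}]\le768K\rho^2/x$, by Lemma 5.
- The remaining arms are covered by Lemma 6.

Taking $x=\Delta_{\min}$ gives the second bound. For the first, take $x=\rho/\sqrt H$ and use the boundedness of $\log(e+y^2)/y$ on $y\ge1$.

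(b) A team is a special case of a single learner making $NT$ pulls. Put $n=\lfloor3H/2\rfloor\ge H/2$, and multiply the means in Lemma 7 by $\lambda=(Jn)^{-1/2}$. Under the rescaled priors, the laws of $n$ rewards are within total variation $1/8$.

First draw all means independently from the rescaled $\pi^-$. Some arm $a$ has $\mathbb ET_a\le H$, so $\mathbb P(T_a\le n)\ge1/3$ by Markov's inequality.

Now draw the mean of this arm from the rescaled $\pi^+$ instead. The event $\{T_a\le n\}$ is determined by its first $n$ rewards, the rewards of the other arms, and the policy's randomness. Its probability is therefore still at least $1/3-1/8$.

On this event, at least $NT/4$ pulls go to other arms, and each loses at least $\lambda r/4$. The average regret is thus at least $cr\sqrt{KNT}$, and some instance in the support has at least this regret. All its gaps are at most $160\lambda r\le r/\sqrt H$. □

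If $H\ge n_0$, then $k_0n_0\le6H$. Consider the instances whose gaps are at most $\bar\Delta$, for any
$$r/\sqrt H\;\le\;\bar\Delta\;\le\;6r\sqrt H/(k_0n_0).$$
On these instances, Theorem 5 shows that the minimax regret is $\asymp r\sqrt{KNT}$ for identity covariance, for $\mathcal G$, and for $\mathcal L_m$ with $m\ge d$. Every fixed $\bar\Delta>0$ lies in this range once $T$ is large. For $\mathcal G$, the condition $H\ge n_0$ holds as soon as $T\ge2K$, whatever the dimension.

## References

[1] Hua, Y. (2025). MHNIW: A formulated multi-agent strategy to solve high-dimensional multi-arm bandit problem. Proceedings of CONF-APMM 2025. DOI: 10.54254/2753-8818/2025.GL25881.

[2] Honda, J., & Takemura, A. (2014). Optimality of Thompson sampling for Gaussian bandits depends on priors. AISTATS.

[3] Shi, M. (2026). Communication-corruption coupling and verification in cooperative multi-objective bandits. arXiv:2601.11924.

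[4] Audibert, J.-Y., & Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. COLT.

[5] Lattimore, T., & Szepesvári, C. (2020). Bandit Algorithms. Cambridge University Press.

[6] Bubeck, S., Cesa-Bianchi, N., & Lugosi, G. (2013). Bandits with heavy tail. IEEE Transactions on Information Theory, 59(11).

[7] Lepski, O., Nemirovski, A., & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields, 113.

[8] Cai, T. T., & Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Annals of Statistics, 39(2).

[9] Bai, Z., & Saranadasa, H. (1996). Effect of high dimension: By an example of a two sample problem. Statistica Sinica, 6.

[10] Chen, S. X., & Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. Annals of Statistics, 38(2).

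[11] Zhou, F., Li, P., & Zhang, C.-H. (2021). High-order statistical functional expansion and its application to some nonsmooth problems. arXiv:2112.15591.

[12] Koltchinskii, V., & Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

[13] Bartl, D., & Mendelson, S. (2025). Uniform mean estimation via generic chaining. arXiv:2502.15116.

[14] Gaucher, R., Linder, E., Smith, A., Ullman, J., & Zakynthinou, L. (2026). Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615.

[15] Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. Communications in Statistics – Theory and Methods, 18(12).

[16] Stefanski, L. A., Novick, S. J., & Devanarayan, V. (2005). Estimating a nonlinear function of a normal mean. Biometrika, 92(3).

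[17] Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. Communications on Pure and Applied Mathematics, 14.

[18] Szegő, G. (1924). Über eine Eigenschaft der Exponentialreihe. Sitzungsberichte der Berliner Mathematischen Gesellschaft, 23.

[19] Danchenko, V. I. (2008). Approximation properties of sums of the form $\sum_k\lambda_kh(\lambda_kz)$. Mathematical Notes, 83.

[20] Makur, A., & Polyanskiy, Y. (2018). Comparison of channels: Criteria for domination by a symmetric channel. IEEE Transactions on Information Theory, 64(8).

[21] Lehmann, E. L., & Romano, J. P. (2005). Testing Statistical Hypotheses (3rd ed.). Springer.

[22] Kraft, C. (1955). Some conditions for consistency and uniform consistency of statistical procedures. University of California Publications in Statistics, 2.
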